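# Kullback entropy and minimax risk for Gaussian regression with random design and other i.i.d. models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression with a known random design and known variance, without assuming that the parameter set is bounded or convex, and more generally any dominated model for i.i.d. observations. The loss is the Kullback–Leibler divergence, and estimators may leave the model. We write Le Cam's entropy equation for Kullback balls whose centres may also leave the model. If the minimax risk is eventually finite, it is $O(\rho_n)$ if and only if the solution of this equation is $O(\rho_n)$, for every positive non-increasing sequence $\rho_n$ with $n\rho_n$ non-decreasing. For the cumulative risk, the upper bound of Yang and Barron is shown to be sharp for every dominated model and sample size, up to universal multiplicative and additive constants. In regression we deduce a model selection theorem for arbitrary models, which extends Birgé's Hellinger bound to the Kullback loss. We do not characterize the Hellinger or $\mathbb L_2$-risk, but we show that pairwise distances determine neither.

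*Keywords:* Besov spaces; Kullback–Leibler divergence; local entropy; minimax risk; model selection; random design regression

## 1. Introduction

A standard way of finding the minimax risk of an estimation problem is to count how many small balls are needed to cover a larger one, and to balance the logarithm of this number against the information in the sample. Since Le Cam (1973) and Birgé (1983), this is known to give upper bounds for the Hellinger risk in complete generality. The matching lower bounds require Kullback divergences to be comparable with squared Hellinger distances.

Gaussian regression with random design is a simple framework where this requirement fails. We observe $n$ independent pairs $(X_i,Y_i)$ with

$$Y_i=s(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $X_i$ has a known distribution $\mu$, and $\varepsilon_i$ is independent of $X_i$ and normal with mean zero and known variance. After rescaling, this variance is 1. The function $s$ belongs to a set $\mathcal S$ of measurable functions. We write $P_s$ for the law of one pair, and $\|\cdot\|$ and $d$ for the norm and distance of $\mathbb L_2(\mu)$. The Kullback divergence and the squared Hellinger distance are

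$$K(P_s,P_t)=\tfrac12\|s-t\|^2,\qquad h^2(s,t)=\int\bigl(1-\mathrm e^{-(s-t)^2/8}\bigr)\,\mathrm d\mu. \tag{1.2}$$

Birgé (2004) showed that the discrepancy between these two quantities slows down $\mathbb L_2$-estimation. He also obtained a model selection bound for the Hellinger risk, in which the dimension of a model is multiplied by $\log\|s\|_\infty$. Matching entropy bounds for the $\mathbb L_2$-risk have since been proved for star-shaped sets of finite diameter, under a uniform bound or moment conditions on the differences (Prasadan and Neykov 2024; Li and Neykov 2026). This leaves a basic question. When nothing is assumed about $\mathcal S$ and $\mu$, does any entropy still determine any natural risk?

We answer it for the Kullback loss, that is, the excess logarithmic loss in predicting a new observation. The answer holds for every dominated i.i.d. model $\mathcal P$. Let $R_n$ be the minimax Kullback risk. Let $H(r)$ be the logarithm of the number of Kullback balls of radius $r/2$ needed to cover the part of $\mathcal P$ lying in any Kullback ball of radius $r$, *all centres being arbitrary distributions*. Let $e_n$ be the critical radius of the equation $H(r)=nr$, bounded below by $1/n$. Theorem 1 states that, for a universal integer $\kappa$,

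$$e_{\kappa n}\le 3R_n\vee n^{-1},\qquad R_{l+8jk}\le(3/4)^jR_l+6e_k.$$

Thus, once the risk is finite, $e_n$ determines its rate among regular rates no faster than $1/n$. Some regularity is needed, as an example will show. Theorem 2 gives a non-asymptotic form: the best constant $D\ge1$ in a bound $R_l\le D/(l+1)$, $0\le l\le n$, is an entropy dimension, up to universal factors. Theorem 3 characterizes the cumulative risk at each $n$, up to universal multiplicative and additive constants, with no regularity condition.

The closest earlier results are those of Haussler and Opper (1997) and Yang and Barron (1999). Their upper bounds come from Kullback coverings, and their lower bounds from packings for a distance. The two agree under additional conditions on the model, sometimes only up to logarithmic factors. Later sharp results also pass through a distance, as in Shrotriya and Neykov (2022) for convex sets of bounded densities and Jia *et al.* (2023) for Gaussian mixtures. Bilodeau *et al.* (2023) treat conditional densities up to logarithmic factors. To our knowledge, no converse valid for all dominated models was available.

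The obstacle is that $K$ satisfies no triangle inequality, so a large covering number does not produce a large packing. A good estimator does provide a *random* ball that contains each point of the model with a controlled probability. This is the fractional covering argument of Chen *et al.* (2024). Our main new step, Proposition 3, converts this random ball into an ordinary covering, with almost the same radius and a polynomial loss in cardinality.

Section 2 describes Kullback balls and explains why their centres must be free. Section 3 contains the general theorems. Section 4 returns to (1.1), with a model selection theorem and an application to Besov balls that are unbounded in $\mathbb L_2$. The estimators are not meant to be computationally efficient.

## 2. The importance of the centres

### 2.1. Kullback balls and the $\mathbb L_2$-distance

Let $\mathcal Z$ be a measurable space with a countably generated $\sigma$-field. All distributions on $\mathcal Z$ have densities with respect to a fixed $\sigma$-finite measure $\lambda$, which we may take to be a probability. A model $\mathcal P$ is any non-empty set of such distributions. An estimator $\hat Q$ is a density that is jointly measurable in its argument and the observations. We set

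$$R_n(\mathcal P)=\inf_{\hat Q}\sup_{P\in\mathcal P}\mathbb E_P\bigl[K(P,\hat Q)\bigr],\qquad n\ge0.$$

This sequence is non-increasing. Its first term is the *radius* $\operatorname{rad}(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}K(P,Q)$. In regression we identify $s$ with $P_s$. The letter $C$ denotes universal constants unless otherwise stated.

**Definition 1.** *Let $\mathcal B(Q,r)=\{P:K(P,Q)\le r\}$. Let $N(\mathcal A,r)\ge1$ be the least number of such balls, with arbitrary centres, that cover $\mathcal A$. For $n\ge1$, the local Kullback entropy, critical radius and Kullback dimension of $\mathcal P$ are*

$$H(r)=\sup_Q\log N\bigl(\mathcal P\cap\mathcal B(Q,r),r/2\bigr),$$

$$e_n=n^{-1}\vee\sup\{r>0:H(r)\ge nr\},\qquad D_n(\mathcal P)=1\vee\operatorname{rad}(\mathcal P)\vee\sup_{r>0}\,[H(r)\wedge nr].$$

Infinite values are allowed, and $\sup\emptyset=0$. These quantities involve only the laws of a single observation.

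We use the classical inequalities $2h^2\le K$ and, for every event $E$,

$$K(P,Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{2.1}$$

We also use an averaging device of Barron (1987); see also Yang (2000) and Catoni (2004). Given a distribution $M$ with a density on $\mathcal Z^n$, let $\hat Q$ be the average of its $n$ successive conditional densities. It depends on $n-1$ observations. The chain rule and convexity give

$$\mathbb E_P\bigl[K(P,\hat Q)\bigr]\le K(P^n,M)/n\qquad\text{for all }P. \tag{2.2}$$

If $\sum_j\mathrm e^{-\Delta_j}\le1$, applying this to the normalized mixture $\sum_j\mathrm e^{-\Delta_j}Q_j^{n+1}$ yields an estimator based on $n$ observations such that

$$\mathbb E_P\bigl[K(P,\hat Q)\bigr]\le\inf_j\Bigl\{K(P,Q_j)+\frac{\Delta_j}{n+1}\Bigr\}\qquad\text{for all }P. \tag{2.3}$$

The following compactness argument lets us work with finite models.

**Lemma 1.** *For every $n\ge0$, $R_n(\mathcal P)$ is the supremum of $R_n(F)$ over finite sets $F\subset\mathcal P$.*

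***Proof.*** Let $\mathcal G$ be the set of non-negative $g\in\mathbb L_2(\lambda^{n+1})$ with $\int g^2(\mathbf z,z)\,\mathrm d\lambda(z)\le1$ for almost every $\mathbf z\in\mathcal Z^n$. It is convex, closed and bounded, hence weakly compact. For $P$ with density $p$, let $L_P(g)$ be the $P^n$-expectation of $\int p\log(p/g^2)\,\mathrm d\lambda$.

The function $L_P$ is convex. With $\psi(x)=x-1-\log x\ge0$, we have on $\{p>0\}$

$$p\log(p/g^2)=2p\,\psi(g/\sqrt p)+2p-2g\sqrt p.$$

Since $\int g\sqrt p\,\mathrm d\lambda\le1$, Fatou's lemma and bounded convergence show that $L_P$ is lower semicontinuous on $\mathcal G$. By convexity it is weakly so.

The sets $\{L_P\le\sup_FR_n(F)+\eta\}$, for $P\in\mathcal P$ and $\eta>0$, have the finite intersection property. They therefore have a common point $g$. Completing $g^2(\mathbf z,\cdot)$ to a probability density can only reduce the risk. □

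In regression, the chain rule shows that nothing is lost by giving centres and estimators the first marginal $\mu$. They are then conditional densities $q(y\mid x)$. For instance, the centre $\mathcal N(t(x),1+a^2)$ gives

$$\operatorname{rad}\{s:\|s-t\|\le a\}\le\tfrac12\log(1+a^2). \tag{2.4}$$

This framework also has a substitute for the triangle inequality. Write $A^a=\{s:\|s-t\|\le a\text{ for some }t\in A\}$.

**Proposition 1.** *For every non-empty set $A$ of regression functions,*

$$\sqrt{\operatorname{rad}(A^a)}\le\sqrt{\operatorname{rad}(A)}+a/\sqrt2.$$

***Proof.*** Let $q$ be a finite mixture of normal densities with variance 1. Since $q(y)\mathrm e^{y^2/2}$ is log-convex, $(-\log q)''\le1$. Hence $F(b)=K(\mathcal N(b,1),q)$ satisfies

$$0\le F(b+x)\le F(b)+xF'(b)+x^2/2\qquad\text{for all }x.$$

It follows that $F'(b)^2\le2F(b)$, and then that $\sqrt{F(b+x)}\le\sqrt{F(b)}+|x|/\sqrt2$. By Minkowski's inequality,

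$$\sqrt{K(P_s,Q)}\le\sqrt{K(P_t,Q)}+\|s-t\|/\sqrt2$$

whenever $Q$ is a finite mixture of laws $P_u$.

A finite subset of $A^a$ lies in $A_0^a$ for some finite $A_0\subset A$. The radius of $A_0$ is attained at a mixture of its elements, namely the output distribution achieving capacity (Kemperman 1974). We conclude by Lemma 1 with $n=0$. □

### 2.2. Some negative results

One might hope to use only centres in $\mathcal S$, or some distance between pairs of functions. No such description of the risk is possible.

**Proposition 2.** *For every $n\ge1$ there are a design and two finite sets $\mathcal S=\{s_j\}$ and $\mathcal S'=\{s'_j\}$ with the following properties.*

1. *For all $j,k$, the variables $|s_j-s_k|(X)$ and $|s'_j-s'_k|(X)$ have the same law.*
2. *On $\mathcal S$, some estimator equals $s$ with probability at least $1-2^{1-n}$, and $R_n(\mathcal S)\le Cn2^{-n}$.*
3. *On $\mathcal S'$, the minimax squared Hellinger risk is at least $1/20$, and $R_n(\mathcal S')\ge1/10$.*

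***Proof.*** Let $J=4^{n+1}$ and $X=(\pi,\beta_0,\dots,\beta_J)$. Here $\pi$ is a uniform permutation of $\{1,\dots,J\}$ and the $\beta_j$ are fair $\{0,1\}$-valued variables, all independent. For $L\ge4$ and $1\le j\le J$, put

$$s_j(X)=L\beta_0\pi(j),\qquad s'_j(X)=L\beta_j|\pi(1)-\pi(2)|.$$

The first property is immediate.

On $\mathcal S$, take the first observation with $\beta_0=1$ and round $Y/L$ to the nearest integer. For large $L$, this identifies $j$ with probability at least $1-2^{1-n}$. Mix the resulting law with the uniform mixture of all the $P_{s_j}$, giving the latter weight $2^{-n}$. The Kullback risk is then at most $2^{1-n}[1+\log(2^nJ)]$.

On $\mathcal S'$, given the design, the data depend on $j$ through only $n$ binary variables. By Fano's inequality, every estimator of a uniform $j$ is wrong with probability at least $1/2$. Distinct elements satisfy $h^2\ge(1-\mathrm e^{-2})/2>2/5$. The Hellinger risk is therefore at least $(1/2)(1/4)(2/5)$, and $K\ge2h^2$. □

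The two sets are thus isometric for the Hellinger distance and every $\mathbb L_p$-distance, and they have the same pairwise Kullback divergences. Their $\mathbb L_2$-risks, divided by their common squared diameter, are at most $2^{1-n}$ and at least $1/8$, respectively.

The next example shows that $R_n$ cannot be bounded by $e_n$ alone at a given $n$. Let $\mu(A)=1/2$ and $\mathcal S=\{\theta\mathbb 1_A:|\theta|\le B\}$.

If $\theta\mathbb 1_A\in\mathcal B(Q,r)$, then (2.1) gives $Q(A\times[\theta-1,\theta+1])\ge\mathrm e^{-3r}/8$. These values of $\theta$ are therefore covered by at most $8\mathrm e^{3r}$ intervals of half-length 2, each with Kullback radius at most 1. Hence $H(r)\le3r+\log8$ for $r\ge2$, and $e_n\le2$ for $n\ge5$, whatever $B$.

On the other hand, for $\theta$ uniform on $[-B,B]$, the mutual information satisfies

$$I(\theta;\theta+\varepsilon)\ge\log(2B)-\tfrac12\log(2\pi\mathrm e)\ge\log(B/3). \tag{2.5}$$

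The sample misses $A$ with probability $2^{-n}$, so $R_n\ge2^{-n-1}\log(B/3)$. A general upper bound must therefore retain an exponentially decreasing trace of the risk at smaller sample sizes. We now show that this is the only correction needed.

## 3. Lower and upper bounds for the risk

### 3.1. From random centres to coverings

**Proposition 3.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $(Q_\omega)$ be a jointly measurable family of densities, indexed by a probability space $(\Omega,\nu)$. Let $r>0$ and $0<\beta\le1$. If every $P\in\mathcal A$ satisfies*

$$\nu(G_P)\ge\beta,\qquad\text{where }G_P=\{\omega:K(P,Q_\omega)\le r\},$$

*then $\log N(\mathcal A,(1+\eta)r)\le C_\eta\log(2/\beta)$.*

***Proof.*** We draw centres at random, after a small modification. The difficulty is to make a single draw work for all $P$. We do this by approximating $K(P,Q_\omega)$ by an inner product of vectors whose norms are of order $\sqrt r$, up to powers of $2/\beta$. Put $\delta=\sqrt2\,h$, so that $\delta^2\le K$.

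*Step 1: localization.* Choose a maximal family $P_1,\dots,P_J$ in $\mathcal A$ whose sets $G_{P_j}$ are disjoint. Then $J\le1/\beta$. Every $P\in\mathcal A$ satisfies $\delta(P,P_j)\le2\sqrt r$ for some $j$, and then

$$G_P\subset\Omega_j=\{\omega:\delta(Q_\omega,P_j)\le3\sqrt r\}.$$

It suffices to cover each of these $J$ groups. Fix one of them and condition $\nu$ on $\Omega_j$, which preserves the assumption. Let $\bar Q=\int Q_\omega\,\mathrm d\nu$. The triangle inequality and the convexity of $\delta^2$ give

$$\delta(P,\bar Q)\le5\sqrt r,\qquad\delta(Q_\omega,\bar Q)\le6\sqrt r. \tag{3.1}$$

Each $P$ in the group, and almost every $Q_\omega$, is absolutely continuous with respect to $\bar Q$. Discard the exceptional $\omega$, and call the densities $f$ and $q_\omega$. For the rest of the proof, integrals, norms and inner products on $\mathcal Z$ refer to $\bar Q$. Note that $\int q_\omega(z)\,\mathrm d\nu(\omega)=1$ for $\bar Q$-almost every $z$.

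*Step 2: modifying the centres.* As in Birgé and Massart (1993), we average densities in order to bound their logarithms from below. Let $\omega\in G_P$ and put

$$q''=\frac{q_\omega+1}2,\qquad w=\frac{q_\omega}{q''}-1.$$

Then $|w|\le1$, $\int q''w=0$ and $\int q''w^2\le\delta^2(Q_\omega,\bar Q)\le36r$. Convexity also gives $\delta^2(P,Q'')\le13r\le16r$. Consequently,

$$\begin{aligned}K(P,Q'')-K(P,Q_\omega)&\le\int(f-q'')w\\&=\int\bigl(\sqrt f-\sqrt{q''}\bigr)^2w+2\int\bigl(\sqrt f-\sqrt{q''}\bigr)\sqrt{q''}\,w\le64r.\end{aligned}$$

Set $\gamma=\eta/512$ and $Q'_\omega=(1-\gamma)Q_\omega+\gamma\bar Q$. Since $Q'_\omega=(1-2\gamma)Q_\omega+2\gamma Q''$, convexity yields

$$K(P,Q'_\omega)\le(1+\eta/4)r\qquad\text{for }\omega\in G_P. \tag{3.2}$$

Let $\ell_\omega=\log[(1-\gamma)q_\omega+\gamma]$. The function $x\mapsto\log[(1-\gamma)x^2+\gamma]$ is $\gamma^{-1/2}$-Lipschitz and vanishes at 1. With (3.1) and Jensen's inequality, we get for every $\omega$

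$$\ell_\omega\ge\log\gamma,\qquad\|\ell_\omega\|\le6\sqrt{r/\gamma},\qquad\int\ell_\omega\le0. \tag{3.3}$$

*Step 3: truncating $f$.* Put

$$b=\log\frac2{\beta\gamma},\qquad T=\frac1\beta\exp\Bigl(1+\frac{4b}\eta\Bigr).$$

Write $f=1+u_P+v_P$, where $u_P=(f\wedge T)-1$ and $v_P=(f-T)_+$. Since $|u_P|\le2\sqrt T\,|\sqrt f-1|$,

$$\|u_P\|\le10\sqrt{Tr}. \tag{3.4}$$

Let $g$ be the average of $q_\omega$ under $\nu(\cdot\mid G_P)$. Then $g\le1/\beta$ and $\int f\log(f/g)\le r$. In particular, $K(P,\bar Q)$ is finite. The function $f\log(f/g)-f+g$ is non-negative, and it is at least $4bf/\eta$ on $\{f>T\}$. Therefore

$$\tau:=\int v_P\le\frac{\eta r}{4b}.$$

By (3.3), it follows that

$$\int v_P\ell_\omega\ge-\eta r/4\qquad\text{for every }\omega. \tag{3.5}$$

If $\tau>0$, the variable $W(\omega)=\tau^{-1}\int v_P\mathrm e^{\ell_\omega}$ has $\nu$-mean 1. Jensen's inequality gives $\int v_P\ell_\omega\le\tau\log W(\omega)$. By Markov's inequality,

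$$\nu\Bigl\{\omega:\int v_P\ell_\omega>\eta r/4\Bigr\}\le\beta/2. \tag{3.6}$$

This is trivially true when $\tau=0$.

Now define

$$F_P(\omega)=K(P,Q'_\omega)+\int v_P\ell_\omega=K(P,\bar Q)-\int\ell_\omega-\langle u_P,\ell_\omega\rangle. \tag{3.7}$$

By (3.2) and (3.6),

$$\nu\{F_P\le(1+\eta/2)r\}\ge\beta/2. \tag{3.8}$$

Put $A=60r\sqrt{T/\gamma}$, the product of the norm bounds in (3.3) and (3.4). Evaluating (3.7) at a point of the event in (3.8) shows that $K(P,\bar Q)\le2r+A\le2A$.

*Step 4: drawing the centres.* The argument is now that of the margin bounds of Koltchinskii and Panchenko (2002). Let $\chi$ equal 1 below $(1+\eta/2)r$, equal 0 above $(1+3\eta/4)r$, and be affine in between. Draw $\omega_1,\dots,\omega_m$ independently from $\nu$, and let $\zeta_i$ be independent random signs.

The contraction principle says that applying an $L$-Lipschitz function to each coordinate multiplies $\mathbb E\sup_x\sum_i\zeta_ix_i$ by at most $L$ (Ledoux and Talagrand 1991, Chapter 4). Together with symmetrization, it gives

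$$\mathbb E\sup_P\Bigl[\int\chi(F_P)\,\mathrm d\nu-\frac1m\sum_{i=1}^m\chi(F_P(\omega_i))\Bigr]\le\frac8{\eta rm}\,\mathbb E\sup_P\sum_{i=1}^m\zeta_iF_P(\omega_i)\le\frac{24A}{\eta r\sqrt m}.$$

For the last inequality we used (3.7). Its first term contributes at most $2A\sqrt m$ and its third at most $A\sqrt m$. The second does not depend on $P$ and contributes zero. The suprema are measurable because $\mathbb L_2(\bar Q)$ is separable.

The ratio $A/r$ depends only on $\eta$ and $\beta$. The last bound is thus smaller than $\beta/2$ for some $m$ with $\log m\le C_\eta\log(2/\beta)$. By (3.8), there is a draw such that every $P$ has an index $i$ with $\chi(F_P(\omega_i))>0$. Then (3.5) gives $K(P,Q'_{\omega_i})\le(1+\eta)r$. □

It follows that a good estimator forces the existence of a small covering.

**Proposition 4.** *Let $M$ be a distribution on $\mathcal Z^n$, let $\hat Q$ be an estimator, and let $r>0$. Assume that every $P\in\mathcal A$ satisfies*

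$$K(P^n,M)\le\Gamma\qquad\text{and}\qquad\mathbb E_P\bigl[K(P,\hat Q)\bigr]\le r.$$

*Then $\log N(\mathcal A,(1+\eta)r)\le C'_\eta(\Gamma+1)$ for $0<\eta\le1$, where $C'_\eta$ depends only on $\eta$.*

***Proof.*** By Markov's inequality, the event $G_P=\{K(P,\hat Q)\le(1+\eta/3)r\}$ has $P^n$-probability at least $\eta/4$. By (2.1), $M(G_P)\ge\exp[-4(\Gamma+1)/\eta]$. Apply Proposition 3 with $\nu=M$ and with $\eta/3$ in place of $\eta$, noting that $(1+\eta/3)^2\le1+\eta$. □

### 3.2. Kullback risk

**Theorem 1.** *There is a universal integer $\kappa$ such that, for every dominated model and all integers $n,j,k\ge1$ and $l\ge0$,*

$$e_{\kappa n}\le3R_n\vee n^{-1}, \tag{3.9}$$

$$R_{l+8jk}\le(3/4)^jR_l+6e_k. \tag{3.10}$$

***Proof.*** Suppose that $r>3R_n$, and take an estimator with maximal risk at most $r/3$. For any $Q$, apply Proposition 4 to $\mathcal P\cap\mathcal B(Q,r)$, with $M=Q^n$, $\Gamma=nr$ and $\eta=1/2$. We obtain a universal $C_0$ such that

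$$H(r)\le C_0(nr+1)\qquad\text{whenever }r>3R_n. \tag{3.11}$$

This also holds for $n=0$, when $H(r)=0$. If moreover $r\ge1/n$, then $H(r)\le2C_0nr$. Any integer $\kappa>2C_0$ gives (3.9).

For (3.10) we apply (2.3) locally around a preliminary estimator. By Lemma 1 we may assume that $\mathcal P$ is finite, since $R_l$ and $e_k$ can only decrease on a submodel. Let $\tilde Q$ be an estimator based on $l$ observations.

For each integer $i\ge2$ we have $H(ie_k)<kie_k$. Cover $\mathcal P\cap\mathcal B(\tilde Q,ie_k)$ by at most $\exp(kie_k)$ balls of radius $ie_k/2$. We choose this covering as a function of $i$ and of the subset to be covered, so that it is measurable. Give each centre the weight $\Delta=2kie_k$. Since $ke_k\ge1$, the sum of the $\mathrm e^{-\Delta}$ is at most 1.

Apply (2.3) to these centres with $8k$ new observations. Let $i\ge2$ be minimal with $K(P,\tilde Q)\le ie_k$. Conditionally on $\tilde Q$, the risk is at most

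$$\frac{ie_k}2+\frac{2kie_k}{8k+1}\le\frac34\,ie_k\le\frac34K(P,\tilde Q)+\frac32e_k.$$

Thus $R_{l+8k}\le\frac34R_l+\frac32e_k$. Iterating proves (3.10). □

**Corollary 1.** *Let $(\rho_n)$ be positive and, for large $n$, non-increasing with $(n\rho_n)$ non-decreasing. For every dominated model whose risk $R_n$ is finite for some $n$,*

$$R_n=O(\rho_n)\iff e_n=O(\rho_n),\qquad\qquad R_n\vee n^{-1}\asymp\rho_n\iff e_n\asymp\rho_n.$$

***Proof.*** The sequences $R_n$ and $e_n$ are non-increasing. Also $1/n=O(\rho_n)$, and multiplying $n$ by a constant changes $\rho_n$ by a bounded factor. Hence (3.9) shows that $R_n=O(\rho_n)$ implies $e_n=O(\rho_n)$.

Conversely, (3.10) with $j=4$ gives

$$R_{64k}\le\tfrac13R_{32k}+6e_k. \tag{3.12}$$

For large $k$, the ratio $v_k=R_{32k}/\rho_k$ is finite and satisfies $v_{2k}\le\frac23v_k+12e_k/\rho_k$. If $e_k=O(\rho_k)$, it is bounded along large powers of 2. This proves the first equivalence.

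Put $R'_n=R_n\vee n^{-1}$. If $e_n\asymp\rho_n$, the first equivalence and (3.9) give $R'_n\asymp\rho_n$. If $R'_n\asymp\rho_n$, then $R'_n\le AR'_{2n}$ for some $A$ and all large $n$. Fix $j$ with $(3/4)^jA\le1/2$. By (3.10),

$$R'_{16jk}\le(3/4)^jR'_{8jk}+6e_k\le\tfrac12R'_{16jk}+6e_k.$$

Hence $e_k\ge R'_{16jk}/12$, which is of order $\rho_k$. □

The next form of the result needs no assumption on the rate.

**Theorem 2.** *For every dominated model and every $n\ge1$,*

$$C^{-1}D_n(\mathcal P)\le1\vee\max_{0\le l\le n}(l+1)R_l(\mathcal P)\le CD_n(\mathcal P).$$

***Proof.*** For $k\le n$, the definitions give $ke_k\le D_n$. Put $u_k=kR_{32k}$. Then $u_1\le R_0\le D_n$, and (3.12) gives $u_{2k}\le\frac23u_k+12D_n$. Thus $u_k\le36D_n$ for all powers of 2 up to $n$. For $32\le l\le n$, choose such a $k$ with $32k\le l<64k$; then $(l+1)R_l\le64u_k$. For $l<32$, use $R_l\le D_n$. This proves the upper bound.

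Let $U$ be the middle expression, which we may assume finite. Clearly $1\vee\operatorname{rad}(\mathcal P)\le U$. If $nr\le3U$, then $H(r)\wedge nr\le3U$. Otherwise $l=\lfloor3U/r\rfloor$ is at most $n$, and $R_l\le U/(l+1)<r/3$. By (3.11), $H(r)\le C_0(lr+1)\le4C_0U$. □

Letting $n$ tend to infinity gives a Kullback version of Le Cam's dimension theorem together with its converse. A model satisfies $R_n\le D/(n+1)$ for all $n\ge0$ and some finite $D$ if and only if its radius and $\sup_rH(r)$ are finite. The best $D\ge1$ is of the order of $1\vee\operatorname{rad}(\mathcal P)\vee\sup_rH(r)$.

### 3.3. Cumulative risk

The minimax cumulative risk, or redundancy, is $V_n=\inf_M\sup_{P\in\mathcal P}K(P^n,M)$. The first inequality in (ii) below is the bound of Yang and Barron (1999). The infimum in (i) is $n$ times the index of resolvability of Barron and Cover (1991).

**Theorem 3.** *Let $n\ge1$.*

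*(i) For every distribution $M$ with a density on $\mathcal Z^n$, there are countably many $Q_j$ and weights with $\sum_j\mathrm e^{-\Delta_j}\le1$ such that*

$$\inf_j\{nK(P,Q_j)+\Delta_j\}\le C\,[K(P^n,M)+1]\qquad\text{for all }P.$$

*(ii) Every dominated model satisfies*

$$V_n\le\inf_{r>0}\{\log N(\mathcal P,r)+nr\}\le C(V_n+1).$$

*(iii) Every dominated model satisfies, with $\inf\emptyset=\infty$,*

$$\lim_{n\to\infty}V_n/n=\inf\{r>0:N(\mathcal P,r)<\infty\}.$$

***Proof.*** For $\Gamma>0$, let $\mathcal A_\Gamma=\{P:K(P^n,M)\le\Gamma\}$. By (2.2) and Proposition 4,

$$\log N\bigl(\mathcal A_\Gamma,(1+\eta)\Gamma/n\bigr)\le C'_\eta(\Gamma+1). \tag{3.13}$$

For (i), take $\eta=1$ and $\Gamma=1,2,\dots$. Give the centres at level $\Gamma$ the weight $C'_1(\Gamma+1)+\Gamma$.

The first inequality in (ii) comes from the uniform mixture of the $Q_j^n$ over a covering. The second is (3.13) with $\Gamma=V_n+1$ and $\eta=1$.

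Finally, (3.13) with small $\eta$ shows that $N(\mathcal P,r)$ is finite for every $r>V_n/n$. Together with the first inequality in (ii), this proves (iii). □

By (i), any sequential prediction strategy is matched up to constants, at all $P$ simultaneously, by aggregating a fixed countable list of distributions. For countable sample spaces, a different formula for the limit in (iii) was given by Hosseini and Santhanam (2022).

## 4. Model selection in regression

### 4.1. Arbitrary models

We return to (1.1). Proposition 1 allows the models to be only approximately true.

**Theorem 4.** *Let $\{S_m,m\in\mathcal M\}$ be a countable family of non-empty sets of measurable functions, with weights satisfying $\sum_m\mathrm e^{-\Delta_m}\le1$. For every known design $\mu$ and $n\ge1$, there is an estimator $\hat Q$ such that, for every $s$,*

$$\mathbb E_s\bigl[K(P_s,\hat Q)\bigr]\le C\inf_{m\in\mathcal M}\Bigl\{d^2(s,S_m)+\frac{D_n(S_m)+\Delta_m}n\Bigr\}. \tag{4.1}$$

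*Its conditional median $\hat s$ satisfies $h^2(s,\hat s)\le5K(P_s,\hat Q)$.*

By Theorem 2, $D_n(S_m)$ is, up to a universal factor, the smallest $D\ge1$ for which the risks $D/(l+1)$, $0\le l\le n$, are attainable when $S_m$ is known to contain $s$.

***Proof.*** We first show that, for every $S$ and $a>0$,

$$D_n(S^a)\le4D_n(S)+13na^2. \tag{4.2}$$

Proposition 1 gives $\operatorname{rad}(S^a)\le2\operatorname{rad}(S)+a^2$. Radii $r<13a^2$ contribute at most $13na^2$ to $D_n(S^a)$.

Let $r\ge13a^2$, so that $a/\sqrt2\le\sqrt r/5$. Put $A=S^a\cap\mathcal B(Q,r)$ and $A_0=S\cap A^a$. Then $A\subset A_0^a$, and Proposition 1 gives $\operatorname{rad}(A_0)<2r$. Writing $H$ for the local entropy of $S$, three successive coverings split $A_0$ into at most

$$\exp[H(2r)+H(r)+H(r/2)]$$

sets of radius at most $r/4$. The $a$-neighbourhood of each has radius at most $(1/2+1/5)^2r<r/2$. Since

$$[H(2r)+H(r)+H(r/2)]\wedge nr\le4D_n(S),$$

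inequality (4.2) follows.

For $m\in\mathcal M$ with $D_n(S_m)<\infty$ and $i\ge1$, let $a_i=\sqrt{i/n}$. Theorem 2 and (4.2) provide an estimator, based on the first $\lfloor n/2\rfloor$ observations, whose risk on $S_m^{a_i}$ is at most $C[D_n(S_m)+i]/n$. Aggregate these estimators on the remaining observations, using (2.3) with weights $\Delta_m+i$. Taking $i=\lfloor nd^2(s,S_m)\rfloor+1$ proves (4.1).

Finally, let a density $q$ have median $b+x$, and let $\Phi$ be the standard normal distribution function. Pinsker's inequality gives

$$K(\mathcal N(b,1),q)\ge2[\Phi(x)-1/2]^2\ge(x^2\wedge1)/5.$$

Integrate with respect to $\mu$ and use (1.2). □

### 4.2. Models of finite metric dimension

Following Birgé (2004), a set $S\subset\mathbb L_2(\mu)$ has Euclidean metric dimension at most $\bar D$ if, for every $\eta>0$, it has an $\eta$-net with at most $x^{\bar D}$ points in each open ball of radius $x\eta$, $x\ge2$.

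**Corollary 2.** *Assume that each $S_m$ has Euclidean metric dimension at most $\bar D_m\ge1$, and that $\sum_m\mathrm e^{-\Delta_m}\le1$. There is an estimator such that, for every $s\in\mathbb L_\infty(\mu)$,*

$$\mathbb E_s\bigl[K(P_s,\hat Q)\bigr]\le C\inf_m\Bigl\{d^2(s,S_m)+\frac{\bar D_m(1\vee\log\|s\|_\infty)+\Delta_m}n\Bigr\}.$$

***Proof.*** We use Birgé's stratification. For integers $i,j\ge1$, let

$$U_{m,i,j}=\{u:\|u\|_\infty\le\mathrm e^j,\ d^2(u,S_m)\le i/n\},$$

discarding empty sets. By (2.4), this set has radius at most $2j$.

If two of its elements $t,u$ belong to $\mathcal B(Q,r)$, then $h^2(t,u)\le2r$. From (1.2) and $1-\mathrm e^{-x}\ge x/(1+x)$, we get

$$\|t-u\|^2\le(8+4\mathrm e^{2j})h^2(t,u)\le16\mathrm e^{2j}r.$$

For $r>4i/n$, take the net of $S_m$ with $\eta=\sqrt r/2$. Every such $u$ is within $\sqrt r$ of a point of the net, hence within Kullback divergence $r/2$ of it. The points needed lie in an open ball of radius $10\mathrm e^j\eta$. Thus $H(r)\le4j\bar D_m$, and

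$$D_n(U_{m,i,j})\le4(j\bar D_m+i).$$

Apply Theorem 4 to these sets, with weights $\Delta_m+i+j$. □

This extends Theorem 2 of Birgé (2004) to the Kullback loss. For this loss the logarithmic factor is necessary, even for linear models. Let $n\ge2$ and $D\le n$, and consider the linear combinations of the indicators of $D$ disjoint sets of measure $1/n$, with coefficients in $[-B,B]$. Each set is missed by the sample with probability at least $1/4$. Independent uniform coefficients and (2.5) give

$$R_n\ge\frac D{4n}\log(B/3).$$

***An application to Besov balls.*** Let $\mu$ be the Lebesgue measure on $[0,1]$, and let $\omega(s,x)_p$ be the $\mathbb L_p$-modulus of continuity. Birgé treated smoothness $\alpha>1/p-1/2$. Below this threshold, Besov balls are unbounded in $\mathbb L_2$, so no finite Kullback covering has all its centres of the form $P_t$. Free centres still give the exact rate.

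**Proposition 5.** *Let $1\le p<2$ and $0<\alpha<1/p-1/2$. For*

$$\mathcal S=\{s:\|s\|_p\le1,\ \omega(s,x)_p\le x^\alpha\text{ for all }x>0\},$$

*both $R_n(\mathcal S)$ and $e_n$ are of order $\rho_n=n^{-\alpha p}(\log n)^{1-p/2}$ as $n\to\infty$.*

***Proof.*** Here constants depend on $\alpha$ and $p$, and $n$ is large. By Corollary 1 it suffices to treat $R_n$.

*Upper bound.* Let $s_j$ be obtained by averaging $s$ over the dyadic intervals of length $2^{-j}$. Jensen's inequality gives $\|s-s_j\|_p^p\le2\cdot2^{-j\alpha p}$. The Haar coefficients at level $j$ therefore satisfy $\sum_k|\theta_{jk}|^p\le C2^{j(1-p/2-\alpha p)}$, where the exponent is positive. If $2^J\le n<2^{J+1}$, the coefficients of $s_J$ satisfy

$$\sum|\theta|^p\le Cn^{1-p/2-\alpha p}.$$

Round them towards zero to multiples of $\tau=\sqrt{(\log n)/n}$. This gives a function $t$ with

$$\|s_J-t\|^2\le\tau^{2-p}\sum|\theta|^p\le C\rho_n.$$

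The corresponding integer vector has $\ell_1$-norm at most $\tau^{-p}\sum|\theta|^p\le Cn\rho_n/\log n$. There are thus at most $\exp(Cn\rho_n)$ possible functions $t$.

Let $q$ be the mixture of the standard normal density and the density $\mathrm e^{-|y|}/2$, with weight $1/n$ on the latter. For every real $b$,

$$K(\mathcal N(b,1),q)\le\frac2n+\Bigl[\frac{b^2}2\wedge(\log n+|b|+1)\Bigr]\le\frac2n+3|b|^p(\log n)^{1-p/2}.$$

Using the centre $q(y-t(x))$, we see that an $\mathbb L_p$-ball of radius $Cn^{-\alpha}$ around $t$ has Kullback radius at most $C\rho_n$. Proposition 1 absorbs the remaining term $s_J-t$. Hence $\log N(\mathcal S,C\rho_n)\le Cn\rho_n$, and (2.3) gives $R_n\le C\rho_n$.

*Lower bound.* Put $b=\sqrt{2\log n}$ and $L=\lceil2b^pn^{\alpha p}\rceil$. Divide $[0,1]$ into $n$ equal cells, and form $J'=\lfloor n/L\rfloor$ disjoint blocks of $L$ cells. Choose one cell uniformly and independently in each block. Let $s$ equal $b$ on the chosen cells and zero elsewhere. Then $\|s\|_p\le1$ and

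$$\omega(s,x)_p^p\le2J'b^p(x\wedge n^{-1})\le x^{\alpha p},$$

so $s\in\mathcal S$.

Let $U$ be the number of cells of a given block that the sample misses; then $\mathbb E[U]\ge L/4$. Given the design, the chosen cell is among them with probability $U/L$. Revealing whether this happens can only reduce the Bayes risk. When it does happen, the best predictive density on those cells is

$$q_U=(1-1/U)\,\mathcal N(0,1)+(1/U)\,\mathcal N(b,1).$$

This gives mass at most $2/U$ to $(b,\infty)$. By (2.1), the loss on the chosen cell is at least $\frac12\log(U/8)$. Summing over the blocks and using Jensen's inequality, we obtain

$$R_n\ge\frac{J'}{2nL}\,\mathbb E\bigl[U\log(U/8)\bigr]\ge\frac{J'}{8n}\log(L/32)\ge C^{-1}\rho_n.\qquad\square$$
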